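\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Sg}{S_\gamma}
\newcommand{\su}{\rightsquigarrow}
\newcommand{\sue}{\rightsquigarrow_\eta}
\newcommand{\tr}{\vartriangleright_\exists}
\newcommand{\tra}{\vartriangleright_\forall}
\newcommand{\tre}{\vartriangleright_\eta}
\newcommand{\ntr}{\ntriangleright_\exists}
\newcommand{\trinv}{{\vartriangleright_\exists^{-1}}}

\title{A short proof of the validation theorem\\ for deliberated judgment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cailloux and Meinard showed that three things hold in any decision situation
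that has a clear and covering set of arguments. Every proposition is
justifiable or untenable; some model is operationally valid relative to that
set; and every such model yields exactly the individual's deliberated judgment.
We give a shorter proof, with the same hypotheses and conclusions. It treats
supporting and trumping as a single relation, and rests on one lemma, proved by
choosing a minimal counterexample. We then compare it with the original proof
and check that none of the five conditions involved can be omitted.
\end{abstract}

\section{Introduction}

In their account of ``deliberated judgment'', \citet{CM} proposed that decision
aid should rest on the propositions that an individual can support with
arguments which, in her own eyes, nothing defeats. An analyst cannot observe
this judgment, since he can question her neither about every argument nor in
every state of mind. Their main result, Theorem~2 of that article, addresses
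this difficulty. If some set of arguments is \emph{clear and covering}, then a
test based on the individual's answers can be passed by some model, and every
model that passes it is correct.

The original proof, which is the only one we know of, takes an indirect route.
It establishes inclusions between several classes of arguments in four lemmas,
and reaches the conclusion through two intermediate theorems.

Our purpose here is to prove the same theorem directly. We consider the
arguments of the given set that escape its decisive members and that achieve
something, by supporting or by trumping, which none of these members achieves.
We show that no such argument exists, and the theorem follows at once. The
proof owes to \citet{CM} the ideas of walking back along chains of
counter-arguments and of removing defenders one at a time. What changes is the
set of arguments to which these ideas are applied. With this choice, neither
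step has to call on the other, and no decisive argument has to be constructed.

Section~\ref{sec:concepts} recalls the framework, and
Section~\ref{sec:validation} states the conditions and the theorem.
Section~\ref{sec:significance} explains where the simplification comes from and
how it relates to earlier work. The complete proof, which uses no outside
result, is in Appendix~\ref{sec:proof}.

\section{Basic concepts and notation}
\label{sec:concepts}

The definitions and conditions of this section and the next are those of
\citet{CM}, who discuss their interpretation at length. For a relation $\rho$
and a set $X$, we write $\rho(X)=\{y \mid x\mathrel{\rho}y \text{ for some }
x\in X\}$, and $\rho(x)$ for $\rho(\{x\})$.

\subsection{Decision situations}

An individual $i$ considers a set $T$ of propositions in the light of a set
$S^*$ of arguments. Either set may be infinite. We take them to be disjoint,
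replacing $T$ by a copy if necessary.

\begin{definition}[Decision situation]
A \emph{decision situation} consists of $T$, $S^*$, a relation
${\su}\subseteq S^*\times T$, and two relations $\tr$ and $\ntr$ on $S^*$ whose
union is $S^*\times S^*$.
\end{definition}

We read $s\su t$ as ``$s$ \emph{supports} $t$''. We read $s'\tr s$ as ``$s'$
\emph{trumps} $s$'': from some perspective, $i$ finds that $s'$ makes $s$
ineffective. The statement $s'\ntr s$ means that, from some perspective, she
does not. Its negation is written $s'\tra s$, so that ${\tra}\subseteq{\tr}$.
An argument is \emph{decisive} when no member of $S^*$ trumps it.

\subsection{Deliberated judgment}

\begin{definition}[Status of propositions]
A proposition $t$ is \emph{justifiable} if some decisive argument supports it.
It is \emph{untenable} if, for each $s\su t$, some decisive argument $d$
satisfies $d\tra s$. The \emph{deliberated judgment} $T_i$ is the set of
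justifiable propositions. The situation is \emph{clear-cut} if every
proposition is justifiable or untenable.
\end{definition}

In our examples, $T=\{t\}$, only the listed instances of $\su$ and $\tr$ hold,
and $\ntr$ is the complement of $\tr$ unless we say otherwise.

\begin{example}[Bridge]
\label{ex:bridge}
Let $t$ be ``the bridge is safe'', $s$ ``it passed its inspection'', $c$ ``the
inspection may predate the flood'', and $d$ ``the inspection took place after
the flood''. Suppose that $d\tr c\tr s\su t$. If these are the only arguments,
$t$ is neither justifiable nor untenable. It becomes justifiable if we add an
untrumped supporter such as ``it passed an inspection after the flood''.
\end{example}

\section{Validation of models}
\label{sec:validation}

We now fix a decision situation and a subset $\Sg\subseteq S^*$, which stands
for the arguments with which the analyst works.

\subsection{Operational validity}

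A \emph{model} $\eta$ is given by relations ${\sue}\subseteq S^*\times T$ and
${\tre}\subseteq S^*\times S^*$. The judgment it predicts is
$T_\eta={\sue}(S^*)$. Say that $\eta$ \emph{answers} an argument $c$ if some
$c'\in S^*$ satisfies both $c'\tre c$ and $c'\tr c$. No model answers a
decisive argument.

\begin{definition}[$\Sg$-operational validity]
A model $\eta$ is \emph{$\Sg$-operationally valid} if it meets two
requirements.
\begin{itemize}
\item[\textup{(V1)}] If $s\sue t$, then $s\su t$, and each $c\in\Sg$ satisfies
$c\ntr s$ or is answered by $\eta$.
\item[\textup{(V2)}] If $t\in T\setminus T_\eta$, then $\eta$ answers each
$s\in\Sg$ that supports $t$.
\end{itemize}
\end{definition}

\subsection{Conditions}

Let $D$ be the set of decisive arguments that lie in $\Sg$, and let
$R=\Sg\setminus{\tr}(D)$ be the set of \emph{resistant} members of $\Sg$. The
following are Conditions 5 to 9 of \citet{CM}. The first one limits the role of
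the arguments outside $\Sg$.

\begin{condition}[Covering]
\label{c:cover}
Each $s\in S^*\setminus\Sg$ belongs to ${\tr}(R)$, or else satisfies both
${\tr}(s)\cap\Sg\subseteq{\tr}(R)$ and ${\su}(s)\subseteq{\su}(R)$.
\end{condition}

The next two concern decisive arguments: their effect is stable, and they can
be built into other arguments, as in Example~\ref{ex:bridge}.

\begin{condition}[Answerability]
If $s'\in\Sg$ and $s\in S^*$ satisfy both $s'\tr s$ and $s'\ntr s$, then $s'$
is not decisive.
\end{condition}

Say that $s'$ \emph{replaces} $s$ if ${\tr}(s)\subseteq{\tr}(s')$ and
${\su}(s)\subseteq{\su}(s')$.

\begin{condition}[Reinstatement]
\label{c:reinst}
If $s\in\Sg$ and $d\in D$ are distinct and $d$ does not trump $s$, then some
$s'\in\Sg$ replaces $s$ and satisfies
$\trinv(s')\subseteq\trinv(s)\setminus{\tra}(d)$.
\end{condition}

The last two are finiteness requirements. A set $F\subseteq D$ \emph{defends}
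$s$ if $\trinv(s)\subseteq{\tra}(F)$.\footnote{The original definition allows
$F\subseteq\Sg$ but counts only the decisive members of $F$. This gives the
same condition.} For $s,s'\in\Sg$, write $s'\mathrel{Q}s$ if $s'\tr s$, or if
$s'\tr x\tr s$ for some $x\in S^*$.

\begin{condition}[Bounded width]
For some natural number $j$, each member of $\Sg$ that is defended by $D$ is
defended by a subset of $D$ with at most $j$ elements.
\end{condition}

\begin{condition}[Bounded length]
\label{c:length}
For some natural number $k$, there is no sequence
$s_{k+1}\mathrel{Q}s_k\mathrel{Q}\cdots\mathrel{Q}s_0$ in $\Sg$, repetitions
being allowed.
\end{condition}

\begin{definition}[CAC set]
The set $\Sg$ is \emph{clear and covering} (CAC) if it satisfies Conditions
\ref{c:cover} to \ref{c:length}.
\end{definition}

\subsection{Theorem}

\begin{theorem}[{\citealp[Theorem~2]{CM}}]
\label{thm:main}
Suppose that $\Sg$ is CAC. Then:
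\begin{itemize}
\item[i)] the situation is clear-cut;
\item[ii)] some model is $\Sg$-operationally valid;
\item[iii)] $T_\eta=T_i$ for every $\Sg$-operationally valid model $\eta$.
\end{itemize}
\end{theorem}

\section{Significance of the simplification}
\label{sec:significance}

\subsection{The origin of the gain}

\citet{CM} walk back along $Q$ among the resistant arguments that are not
finitely defended (their Lemma~3). The delicate point is to show that the
predecessor supplied by Covering again lacks a finite defense. For this they
need a prior result, obtained by an iterative construction: finitely defended
members of $\Sg$ can be replaced by decisive ones (their Lemma~1). They use
that result a second time to convert the outcome of the walk into a statement
about decisive arguments (their Lemma~4). Their Theorems 3 and 4 then carry it
over to propositions and models, by way of a property called efficiency.

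We walk instead among the \emph{active} arguments: the members of $R$ that
trump or support something that no member of $D$ trumps or supports. This has
three effects. First, the predecessor supplied by Covering is active by
definition, so the walk needs no prior result. Second, Reinstatement preserves
activity, so a single application to a smallest defense gives a contradiction.
Third, since supporting and trumping are treated alike, the observation that
drives the walk also delivers the conclusion about propositions. The class of
finitely defended arguments, the three classes of replaceable or essentially
replaceable arguments, and the inclusions between them are no longer needed.
Neither is the notion of efficiency.

\subsection{The proof in perspective}

Walking back along attacks is a classical technique. A close relative of
Theorem~\ref{thm:main} is the result of \citet[Theorem~30]{Dung} that an
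argumentation framework with no infinite backward chain of attacks has a unique
complete extension, which is grounded, preferred and stable. We do not use this
result, and it would not suffice. A CAC set tolerates cycles outside it, and
membership in the grounded extension is weaker than decisiveness, as the
argument $s$ of Example~\ref{ex:bridge} shows.

Our proof appeals to each of the five conditions in one place.
Remark~\ref{rem:needed} shows that no proof can dispense with any of them.

\begin{thebibliography}{2}

\bibitem[Cailloux and Meinard(2020)]{CM}
O.~Cailloux and Y.~Meinard.
A formal framework for deliberated judgment.
\emph{Theory and Decision}, 88, 2020.
doi:10.1007/s11238-019-09722-7.
Numbering as in the postprint, arXiv:1801.05644.

\bibitem[Dung(1995)]{Dung}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic
reasoning, logic programming and $n$-person games.
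\emph{Artificial Intelligence}, 77:321--357, 1995.

\end{thebibliography}

\appendix
\section{Proof, and complementary remarks}

\subsection{Proof of the theorem}
\label{sec:proof}

Assume that $\Sg$ is CAC. By Answerability, ${\tr}(d)={\tra}(d)$ for every
$d\in D$, so we need not distinguish the two relations when the trumping
argument lies in $D$.

Say that an argument $x$ \emph{points to} $y\in S^*\cup T$ if $x$ trumps or
supports $y$. Call $y$ \emph{open} if no member of $D$ points to it. Thus $R$
is the set of open members of $\Sg$.

\begin{lemma}[Open propositions]
\label{lem:open}
If $\Sg$ is CAC, no open argument supports an open proposition.
\end{lemma}

\begin{proof}
Call an argument \emph{active} if it belongs to $R$ and points to something
open. We start with an observation.
\begin{itemize}
\item[$(*)$] If $x$ points to $y\in\Sg\cup T$ and both are open, then some
active argument points to $x$ or to $y$.
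\end{itemize}
Indeed, some member of $R$ points to $x$ or to $y$: take $x$ itself if
$x\in\Sg$, and use Covering otherwise. That member is active because $x$ and
$y$ are open.

Suppose that the lemma fails. By $(*)$, active arguments exist. By Bounded
length, one of them, say $a$, has no active $Q$-predecessor. If an open
argument $x$ trumped $a$, then $(*)$ with $y=a$ would provide such a
predecessor. Hence $D$ defends $a$, and by Bounded width so does a finite
subset of $D$.

We may therefore choose, among all pairs of an active argument $b$ and a finite
set $F\subseteq D$ defending it, one with $|F|$ least. Members of $D$ point to
nothing open, so $b\notin D$. Thus $b$ is trumped, and $F$ contains some $d$.
We have $d\ne b$, and $d$ does not trump $b$ since $b\in R$. Reinstatement
gives an argument $b'\in\Sg$ that points to everything $b$ points to, with
\[
\trinv(b')\subseteq\trinv(b)\setminus{\tra}(d).
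\]
This inclusion shows that $b'\in R$, so that $b'$ is active. It also shows that
$F\setminus\{d\}$ defends $b'$, contrary to the choice of $(b,F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t\in T$. Suppose first that some $d\in D$ supports $t$. Then $t$ is
justifiable. As no model answers $d$, every model satisfying (V2) has
$t\in T_\eta$.

Otherwise $t$ is open. By Lemma~\ref{lem:open}, for each $s\su t$ there is a
$d\in D$ with $d\tra s$. So $t$ is untenable and not justifiable. Moreover,
$d\ntr s$ is false and no model answers $d$. As this applies to each supporter
$s$ of $t$, every model satisfying (V1) has $t\notin T_\eta$. The two cases
together prove i) and iii).

For ii), take ${\sue}={\su}\cap(D\times T)$ and ${\tre}={\tr}$. If $s\sue t$,
then $s\su t$ and $s$ is decisive, so $c\ntr s$ for all $c$. This gives (V1).
If $t\notin T_\eta$, then $t$ is open, so each of its supporters is trumped,
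and hence answered by $\eta$. This gives (V2).
\end{proof}

\subsection{Remarks on the conditions}

The proof above does not depend on the following remarks.

\begin{remark}[No condition can be omitted]
\label{rem:needed}
In each situation below, the four conditions other than the one named hold, yet
$t$ is neither justifiable nor untenable. We take $\Sg=S^*$ except in the first
case.
\begin{itemize}
\item \emph{Covering.} Take three arguments with $s\tr c'\tr c\tr s\su t$, and
$\Sg=\emptyset$.
\item \emph{Answerability.} Take two arguments with $d\tr s\su t$, and let
$\ntr$ contain every pair.
\item \emph{Reinstatement.} Take the three arguments $d,c,s$ of
Example~\ref{ex:bridge}.
\item \emph{Bounded width.} Take arguments $d_n\tr c_n$ for $n\in\mathbb N$,
and an argument $s_I\su t$ for each finite $I\subset\mathbb N$, with
$c_n\tr s_I$ exactly when $n\notin I$. Reinstatement for $s_I$ and $d_n$ is
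witnessed by $s_{I\cup\{n\}}$. In its other instances, the argument replaces
itself.
\item \emph{Bounded length.} Take the cycle of the first case.
\end{itemize}
\end{remark}

\begin{remark}[The preliminary theorem]
\citet[Theorem~1]{CM} first state the conclusions for $\Sg=S^*$ under four
other hypotheses. The first is Answerability. The second is that each argument
has finitely many trumpers. The third is that, for pairwise distinct
$d\tra c\tr s$ with $d$ decisive, some replacer of $s$ has all its trumpers in
$\trinv(s)\setminus\{c\}$. The fourth, as printed, excludes infinite sequences
with $s_n\tr s_{n+1}$ for all $n$.

This last hypothesis must be read in the opposite direction. The situation
$\cdots\tr s_2\tr s_1\tr s_0\su t$ satisfies the four printed hypotheses but
has no decisive argument, and is not clear-cut.

If infinite sequences with $s_{n+1}\tr s_n$ are excluded instead, our proof
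establishes that theorem as well, because it never uses the values of $j$ and
$k$. Covering is vacuous. Every nonempty set of arguments has a member with no
$Q$-predecessor in the set. An argument defended by $D$ has a finite defense,
obtained by picking one defender for each trumper. Finally, let $s$ and $d$ be
as in Condition~\ref{c:reinst}. If $d\tra c\tr s$ for some $c$, these three
arguments are distinct, since only $d$ is decisive and $d$ trumps $c$ but not
$s$. Replace $s$ using the third hypothesis, and repeat while such a $c$
exists. The finite set of trumpers shrinks at each step, so the process stops,
at an argument $s'$ as required by Condition~\ref{c:reinst}.
\end{remark}

\end{document}
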